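# On Provable Non-Monotonicity of Depth in Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deeper Graph Convolutional Network (GCN) is often held to be at least as expressive as a shallower one, so that accuracy lost with depth must come from over-smoothing, training or over-fitting. We determine how much of this is true for the vanilla GCN. Let $\mathrm{acc}(L)$ be the best accuracy of a depth-$L$ network on an $N$-node graph, with no restriction on width or weights. When the features can supply a bias term, this curve obeys one law: from depth $N^3$ on, it equals its maximum over all depths of the same parity. There is no other law. Every curve that has this property from some depth $T$ on is realized, within $\varepsilon$ at all depths, by a connected regular graph with $O(T^3/\varepsilon^5)$ nodes. In particular, a GCN can switch between near-perfect accuracy and chance in any prescribed pattern for $\Omega(N^{1/3})$ layers. The construction makes an undirected graph imitate a directed one exactly on most of its nodes. Finally, an entropy argument shows that graphs of polynomial size need polynomial degree to behave this way.

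## 1 Introduction

GCNs [2] are a standard model for node classification, and their accuracy usually falls once they have more than a few layers. The best-known explanation is over-smoothing: repeated averaging pulls the node embeddings together [3], provably so when the weights are small [4].

Cong, Ramezani and Mahdavi [1] observe that trained weights are not small. They argue that a properly trained deep GCN is at least as expressive as a shallow one, and they place the cause of the decline in generalization. Their expressiveness argument uses the equivalence between graph networks and the Weisfeiler–Leman (WL) test [5], whose colorings only get finer from round to round.

That equivalence is proved for layers that give a node's own embedding a separate weight. A vanilla GCN layer puts it into one average with the embeddings of the neighbors. A node can therefore forget what it knew one layer earlier, and the network cannot be padded with identity layers.

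**Contributions.** We study the best accuracy $\mathrm{acc}(L)$ over all widths and weights, which removes training and weight norms from the problem. We answer two questions.

**Q1:** *What does additional depth guarantee?*

In Section 4 we prove that every depth $L\ge N^3$ is at least as expressive as every other depth of the same parity (Theorem 1). The wait can be linear in $N$ even on a cycle: there is a task that one layer solves exactly, and on which depths $2,\dots,\varepsilon N$ beat a constant prediction by at most $4\varepsilon$ (Proposition 1).

**Q2:** *Can anything more be guaranteed?*

In Section 5 we show that it cannot. Every accuracy curve consistent with Theorem 1 occurs, up to $\varepsilon$, on a graph of polynomial size (Theorem 2). This is our main result. It also gives an exact description of the sets of depths at which two nodes can be told apart (Corollary 1). In Section 6 we show that sparsity limits the phenomenon: on a $d$-regular graph, the total variation of the curve along each parity is $O(d^2\log^2N)$ (Theorem 3). Our construction attains $\Omega(d)$.

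## 2 Related works

**Expressivity of GCNs.** Message passing is bounded by the WL test, and suitable architectures match it [5, 6]. The test stabilizes within $N-1$ rounds, which is tight [8]. The work closest to ours is by Geerts, Mazowiecki and Pérez [7]. They show that vanilla GCNs cannot simulate the WL test, and that a trade-off parameter between a node and its neighbors repairs this. So the weakness of the layer is known. Their comparison is between the GCN and the WL test, while ours is between different depths of the GCN. We know of no earlier result that describes the possible outcomes of this comparison or bounds how long a loss can last.

**Depth and performance.** Over-smoothing is established under a condition on the weight norms [4], and it can fail for large random weights [10]. Keriven [9] proves that the risk of linear models on random graphs can first fall and then rise with depth. Stability bounds that grow with depth appear in [1, 11]. The recent paper [12] proposes that deep networks keep exact discriminability while losing margin. The losses studied here are exact, so no choice of weights undoes them.

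**Literature with similar phenomena.** Symmetric threshold and plurality dynamics have period at most two [13, 14]. The energy arguments behind those theorems suggested our proof of Theorem 3, although our states are partitions and our energy is a mutual information. The word "forgetful" comes from distributed automata [15]. Our construction cancels a constant imbalance with a linearly growing flow, in the spirit of the Ponzi schemes of coarse geometry [16, 17]. Theorems of the form "every curve is possible" are known for GMRES [18] and for the risk of linear regression [19].

## 3 Preliminaries

**Notations and setup.** Graphs are finite, undirected and unweighted, with a self-loop at each of the $N$ nodes. Degrees count the self-loop. Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices, and put
$$\mathbf P=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\qquad \mathbf Q=\mathbf D^{-1}\mathbf A .$$
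These two matrices are similar, so $\mathbf Q$ is diagonalizable with real eigenvalues. For a node set $K$, write $\mathbf Q(u,K)=\sum_{w\in K}\mathbf Q_{uw}$. An *instance* is a graph together with a feature matrix $\mathbf X$ and labels $y_u\in\{0,1\}$.

**GCN architecture.** As in [1], the vanilla GCN computes
$$\mathbf H^{(0)}=\mathbf X,\qquad \mathbf H^{(\ell)}=\sigma(\mathbf P\mathbf H^{(\ell-1)}\mathbf W^{(\ell)}),$$
where $\sigma$ is the ReLU. A network of depth $L\ge1$ outputs the logits $\mathbf H^{(L)}\mathbf v$ and predicts $1$ exactly where the logit is positive. Let $\mathrm{acc}(L)$ be the largest fraction of all nodes that such a network classifies correctly.

**Assumption 1.** The column span of $\mathbf X$ contains $\mathbf D^{1/2}\mathbf 1$.

This vector plays the role of a bias. The assumption holds for one-hot node identifiers on any graph, and for one-hot categorical features on a regular graph. It is in force throughout.

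**Definition 1 (Forgetful refinement).** Let $\mathcal F_0$ be the column span of $\mathbf D^{-1/2}\mathbf X$. For $\ell\ge1$, let $\pi_\ell$ be the partition in which $u$ and $v$ share a cell exactly when
$$(\mathbf Qf)(u)=(\mathbf Qf)(v)\quad\text{for all } f\in\mathcal F_{\ell-1}.$$
Let $\mathcal F_\ell$ be the space of functions that are constant on the cells of $\pi_\ell$. Nodes in different cells of $\pi_\ell$ are *separated at depth $\ell$*.

Three facts follow from the definition.

- $\mathbf Q\mathcal F_\ell\subseteq\mathcal F_{\ell+1}$ for all $\ell\ge0$.
- For $\ell\ge1$, the space $\mathcal F_\ell$ is closed under pointwise products.
- For $\ell\ge1$, nodes $u,v$ share a cell of $\pi_{\ell+1}$ exactly when $\mathbf Q(u,K)=\mathbf Q(v,K)$ for all $K\in\pi_\ell$.

**Lemma 1.** The logit vectors of depth-$L$ GCNs are exactly the elements of $\mathbf D^{1/2}\mathcal F_L$.

The proof is in Appendix A. Thus $\mathrm{acc}(L)$ is the accuracy of a majority vote in each cell of $\pi_L$. Two nodes are separated at depth $L$ exactly when some depth-$L$ GCN gives them different predictions.

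## 4 On the true guarantee of depth

**Definition 2.** A sequence $(a_L)_{L\ge1}$ in $[\frac12,1]$ is *$T$-admissible* if $a_L\ge a_\ell$ whenever $L\ge T$, $\ell\ge1$ and $\ell\equiv L \pmod 2$.

Such a sequence has period two from $T$ on. Before $T$ it is arbitrary, except that it never exceeds the eventual value of the same parity.

**Theorem 1.** For every instance, every $L\ge N^3$ and every $\ell\ge1$ with $\ell\equiv L\pmod2$, we have $\mathcal F_\ell\subseteq\mathcal F_L$. In particular, the accuracy curve is $N^3$-admissible. If $\mathbf P$ has no pair of nonzero eigenvalues $\lambda,-\lambda$, the parity condition can be dropped.

The proof is in Appendix A. So on an undirected graph, every distinction between nodes that a GCN loses is eventually recovered. The recovery can be slow.

**Proposition 1.** Let $6\mid N$. There is an instance on the $N$-cycle with two features such that $\mathrm{acc}(1)=1$, while for every $L\ge2$, each depth-$L$ GCN makes the same prediction on all but $4L$ nodes. Moreover $\mathrm{acc}(L)\le\frac23+\frac{4L}N$ for $L\ge2$.

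The proof is in Appendix D. Hence $N^3$ in Theorem 1 cannot be replaced by $o(N)$.

**Remark 1.** Theorem 1 needs some form of bias. Suppose the only feature is the indicator of one node in a connected graph. One layer can then predict the neighborhood of that node, but every network deeper than the diameter predicts a constant. For layers with explicit biases, Assumption 1 can be dropped. One starts Definition 1 from the span of $\mathbf X$ and uses $\mathbf P$ in place of $\mathbf Q$. The logit space is then $\mathcal F_L$, and the proof of Theorem 1 is unchanged.

## 5 Every admissible curve occurs

**Theorem 2.** Let $T\ge1$ and $\varepsilon\in(0,1)$, and let $(a_L)$ be $T$-admissible. There is an instance with one-hot features and balanced labels, on a connected regular graph with $O(T^3/\varepsilon^5)$ nodes and degree $O(T/\varepsilon^2)$, such that
$$|\mathrm{acc}(L)-a_L|\le\varepsilon\qquad\text{for every }L\ge1 .$$

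By Theorems 1 and 2, accuracy curves and admissible sequences have the same closure in the uniform norm. Taking $a_L=1$ for $L\ge T$ leaves $a_1,\dots,a_{T-1}$ completely free. For pairs of nodes the description is exact.

**Corollary 1.** A set $S$ of positive integers is the set of depths at which some two nodes of some instance are separated if and only if, for each parity, $S$ contains either no depth of that parity or all but finitely many.

Both statements are proved in Appendix B.

On a directed graph the task would be easy. Attach a directed path to each node, so that at depth $L$ the node reads the feature stored $L$ steps away, and store the label there only when $L\in S$. On an undirected graph every message also travels back. Indeed, in the degree-weighted inner product, $\langle f,\mathbf Q^{2k}f\rangle=\|\mathbf Q^kf\|^2>0$ whenever $\mathbf Qf\neq0$. The construction confines this echo to a small part of the graph. It has three ingredients.

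- **(Signed couplings)** Each site has a positive half and a negative half. By joining equal or opposite halves more densely, an unweighted graph can couple two sites with any integer weight, of either sign.
- **(A one-way channel)** We arrange many copies of a rooted tree in a ring, so that the network cannot tell the copies apart. Neighboring copies are coupled with weights that grow linearly in the position $j$. The weights from a site toward its parent add up to $(j+1)-(j-1)=2$, and those toward a child add up to $j-j=0$. The graph is symmetric, yet the sign information moves in one direction only, except near the seam of the ring.
- **(A timer)** The position $j$ is stored $T$ steps from the leaves. Once it arrives, the network can tell the copies apart, and the curve moves to its final two values.

**Remark 2 (Other layers).** The graph is regular and the features are one-hot. By induction, any layers of the form $\mathbf h_u\mapsto\Psi_\ell\big(\sum_w \mathbf A_{uw}\Phi_\ell(\mathbf h_w)\big)$ give embeddings that are constant on the cells of $\pi_\ell$. So the upper bounds on accuracy survive any choice of activation, bias or node-wise MLP. They cover GIN-0 [6] when it is read out from its last layer. In contrast, a residual GCN has a nondecreasing curve, since a new layer can be given zero weights.

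**Remark 3 (No over-fitting is involved).** For $L<T$, Appendix B shows that, outside an $\varepsilon$ fraction of the nodes, depth-$L$ GCNs realize only $2^{O(T/\varepsilon^2)}$ prediction patterns. Take a uniformly random training set of size $CT/\varepsilon^4$, with $C$ a large constant. Hoeffding's inequality for sampling without replacement [20] and a union bound show that, with probability at least $0.99$, every such network has training accuracy within $3\varepsilon$ of its accuracy on the whole graph.

## 6 A view from entropy

The graphs of Theorem 2 have degree proportional to $T$. For graphs of polynomial size, some power of $T$ is unavoidable.

**Theorem 3.** For every instance on a $d$-regular graph,
$$\sum_{L\ge1}|\mathrm{acc}(L+2)-\mathrm{acc}(L)|\le4d^2\ln(eN)\ln N .$$
On any graph of maximum degree $d$, the sum is at most $4d^5\ln(eNd)\ln N$.

The proof is in Appendix C. It tracks the information that one end of a random edge carries about the cell of the other end. This quantity never decreases with depth, and it grows whenever a cell of $\pi_\ell$ is split by $\pi_{\ell+2}$.

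To compare the two theorems, let $a_L=1$ if $L\ge T$ or $L\equiv0,1\pmod4$, and let $a_L=\frac12$ otherwise. Any curve within $\frac18$ of this one makes the sum at least $(T-3)/4$. This has two consequences.

- Theorem 2 realizes such a curve with $d=O(T)$ and $N=O(T^3)$. So the exponent of $d$ in Theorem 3 cannot be lowered below $1$.
- By Theorem 3, a regular graph of size polynomial in $T$ that realizes it has degree $\Omega(\sqrt T/\log T)$.

Theorem 3 concerns averages over the graph. Individual nodes can behave arbitrarily even with constant degree and binary features, which is the setting of the computation trees in [1].

**Proposition 2.** For every $T$ and every $S\subseteq\{1,\dots,T\}$, there is a $5$-regular graph with a one-hot binary feature and two nodes that are separated at depth $L\le T$ exactly when $L\in S$.

The proof is in Appendix D.

## 7 Conclusion

For the vanilla GCN, the principle that deeper is at least as expressive holds after a polynomial delay and within each parity class. Before that, the best attainable accuracy can follow any curve. Our examples rely on exact cancellations, and we do not claim that they explain the behavior of GCNs on common benchmarks. Two quantitative gaps remain. The worst-case delay lies between $\Omega(N)$ and $N^3$, and the correct exponent of $d$ in Theorem 3 lies between $1$ and $2$ for regular graphs.

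---

# Supplementary Material

**Organization.** Appendix A proves Lemma 1 and Theorem 1. Appendix B gives the main construction and proves Theorem 2 and Corollary 1. Appendix C proves Theorem 3, and Appendix D proves the two propositions.

## A Proof of Theorem 1

### A.1 Useful lemmas

*Proof of Lemma 1.* Put $\mathbf G^{(\ell)}=\mathbf D^{-1/2}\mathbf H^{(\ell)}$. The ReLU is positively homogeneous, so
$$\mathbf G^{(\ell)}=\sigma(\mathbf Q\mathbf G^{(\ell-1)}\mathbf W^{(\ell)}).$$
By induction, the columns of $\mathbf G^{(\ell)}$ lie in $\mathcal F_\ell$.

Conversely, suppose the columns of $\mathbf G^{(\ell-1)}$ span $\mathcal F_{\ell-1}$, as they do for $\ell=1$. A generic $z\in\mathbf Q\mathcal F_{\ell-1}$ takes distinct values $z_1<\dots<z_r$ on the cells of $\pi_\ell$. Choose thresholds with $\theta_1<z_1<\theta_2<\dots<\theta_r<z_r$. Since $\mathbf 1=\mathbf Q\mathbf 1\in\mathbf Q\mathcal F_{\ell-1}$, some $\mathbf W^{(\ell)}$ makes the columns of $\mathbf G^{(\ell)}$ equal to $\sigma(z-\theta_i\mathbf 1)$ for $i=1,\dots,r$. Their values on the cells form a triangular matrix with positive diagonal, so they span $\mathcal F_\ell$. ∎

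**Lemma 2.** If $u$ and $v$ are separated at depth $\ell\ge1$, then they are separated at depth $\ell+2k$ for all but at most $N-1$ integers $k\ge0$.

*Proof.* Choose $f\in\mathcal F_{\ell-1}$ with $(\mathbf Qf)(u)\ne(\mathbf Qf)(v)$. Then $\mathbf Q^{2k+1}f\in\mathcal F_{\ell+2k}$. Expand $f$ in eigenvectors of $\mathbf Q$. The eigenvalue $0$ contributes nothing to $\mathbf Q^{2k+1}f$, so
$$(\mathbf Q^{2k+1}f)(u)-(\mathbf Q^{2k+1}f)(v)=\sum_\rho c_\rho\,\rho^k\qquad(k\ge0).$$
Here $\rho$ runs over the distinct squares of the nonzero eigenvalues, of which there are at most $N$. The sum is nonzero at $k=0$.

A real exponential sum with $n$ distinct positive bases that is not identically zero has at most $n-1$ real zeros. This follows by induction on $n$: divide by one exponential, differentiate, and apply Rolle's theorem. ∎

### A.2 Main result

Call an odd depth *deficient* if it fails to separate some pair that is separated at a smaller odd depth. Apply Lemma 2 to each pair at the first odd depth that separates it. This shows that there are at most $\binom N2(N-1)$ deficient depths.

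The partitions at the other odd depths form a chain under refinement, so among any $N+1$ of them two are equal. Hence among the first $\binom N2(N-1)+N+1$ odd depths there are $L_1<L_2$ with $\pi_{L_1}=\pi_{L_2}$. In particular,
$$L_1\le N(N-1)^2+2N-1\le N^3 .$$
Since $\pi_{\ell+1}$ is determined by $\pi_\ell$, the sequence of partitions is periodic from $L_1$ on, with the even period $L_2-L_1$.

Now let $L\ge N^3$, and let $\ell\ge1$ have the same parity. Suppose a pair is separated at depth $\ell$ but not at depth $L$. Then it is not separated at any depth $L+i(L_2-L_1)$ with $i\ge0$, which contradicts Lemma 2. So $\mathcal F_\ell\subseteq\mathcal F_L$. Using this in both directions gives $\mathcal F_{L+2}=\mathcal F_L$. The accuracy curve is therefore $N^3$-admissible.

Finally, suppose there is no pair of nonzero eigenvalues $\pm\lambda$. By interpolation, $\mathbf Q$ is then a polynomial in $\mathbf Q^2$. For $L\ge N^3$ we have $\mathbf Q^2\mathcal F_L\subseteq\mathcal F_{L+2}=\mathcal F_L$. Hence $\mathbf Q\mathcal F_L\subseteq\mathcal F_L$, and so $\mathcal F_{L+1}\subseteq\mathcal F_L$. The same argument at $L+1$ gives $\mathcal F_L=\mathcal F_{L+2}\subseteq\mathcal F_{L+1}$. The two limiting spaces coincide. ∎

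## B Proof of Theorem 2

### B.1 Construction

Put $k=\lceil5/\varepsilon\rceil$ and $J=2kT$. For $i=1,\dots,k$ define
$$S_i=\Big\{L\ge1:\ a_L\ge\tfrac12+\tfrac{i}{2k}\Big\}.$$
Admissibility gives
$$\ell\in S_i,\quad L\ge T,\quad L\equiv\ell \!\!\pmod 2\quad\Longrightarrow\quad L\in S_i. \tag{1}$$

**Trees.** Take $k$ identical rooted trees with levels $0,\dots,T+1$, where level $0$ consists of the leaves. Level $\tau$ has $\lceil n_0/k^\tau\rceil$ vertices, with $n_0=k(T+1)$. The $r$-th vertex of a level has as its parent the $\lceil r/k\rceil$-th vertex of the next level. Level $T+1$ is a single root, because $k^T\ge T+1$. The number of non-leaves in each tree is at most
$$\frac{n_0}{k-1}+T+1\le\frac{3n_0}k. \tag{2}$$

Write $p(t)$ for the parent of a vertex $t$, and $\operatorname{lev}(t)$ for its level. For $t$ in tree $i$, let $\chi(t)=1$ if $\operatorname{lev}(t)\in S_i$, and let $\chi(t)=0$ otherwise.

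Join the $k$ roots in a path. Every vertex now has at most $k+2$ neighbors. Let $\boldsymbol\Gamma$ be the adjacency matrix of this graph, with the diagonal chosen so that every row sums to $2k+5$. Let $\mathbf C$ be the matrix on $\mathbb Z_J$ with $3$ on the diagonal, $1$ between cyclic neighbors and $0$ elsewhere. Both matrices are symmetric, nonnegative and strictly diagonally dominant. In particular, both are invertible.

**Sites.** A *site* is a pair $b=(j,t)$, where $j\in\mathbb Z_J$ and $t$ is a tree vertex. It inherits the level and the tree of $t$. Put $\mathbf E=\mathbf C\otimes\boldsymbol\Gamma$.

Define a second symmetric matrix $\mathbf O$ on the sites. For each non-root $t$ and each integer $j\in\{0,\dots,J-1\}$, set
$$\mathbf O\big((j,t),(j+1,p(t))\big)=j+1,\qquad \mathbf O\big((j+1,t),(j,p(t))\big)=-j, \tag{3}$$
and give the transposed entries the same values. Positions are read modulo $J$, while the values are integers. All other entries are zero. The entries of $\mathbf O$ have absolute value at most $J$, and $\mathbf E(b,b')=1$ wherever $\mathbf O(b,b')\ne0$.

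**Graph.** A *type* is a pair $\omega=(b,s)$, where $b$ is a site and $s\in\{\pm1\}$. Define
$$R\big((b,s),(b',s')\big)=J\,\mathbf E(b,b')+ss'\,\mathbf O(b,b').$$
This is a symmetric integer matrix with entries between $0$ and the even number $q=3J(2k+5)$. Its diagonal entries are at least $3$.

Give each type a block of $q$ nodes. Between the blocks of distinct types $\omega,\omega'$, place any $R(\omega,\omega')$-regular bipartite graph. Inside the block of $\omega$, place the self-loops and a connected $(R(\omega,\omega)-1)$-regular circulant graph, which exists because $q$ is even.

Every node of type $\omega$ now has exactly $R(\omega,\omega')$ neighbors of type $\omega'$. The graph is regular of degree
$$d=10J(2k+5)=O(T/\varepsilon^2).$$
It is connected, because each block is connected, the two blocks of a site are adjacent, and $\mathbf E$ connects the sites. By (2), its size is
$$N\le2qJ\cdot k(k+3)(T+1)=O(T^3/\varepsilon^5).$$

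**Features and labels.** A node of type $((j,t),s)$ has label $1$ if $s=1$, and label $0$ otherwise. Its *color* is
$$(t,\ \chi(t)s)\ \text{ if }\operatorname{lev}(t)<T,\qquad(t,\ \chi(t)s,\ j)\ \text{ if }\operatorname{lev}(t)\ge T .$$
Let $\mathbf X$ be the one-hot encoding of the color. Then $\mathcal F_0$ is the space of all functions of the color. It contains $\mathbf 1$ and is closed under products.

Every function of the type can be written uniquely as $g(b)+s\,h(b)$. Summing over the types of the neighbors gives
$$\mathbf Q(g+sh)=\tfrac2d\,\big(J\,\mathbf Eg+s\,\mathbf Oh\big). \tag{4}$$
By induction, every $\mathcal F_\ell$ consists of functions of the type.

Call a site $(j,t)$ and its nodes *good* if $t$ is a leaf and $T\le j\le J-T$. By (2) and $J=2kT$, at most a $4/k$ fraction of the nodes are not good. Each tree has the same number of good nodes.

### B.2 Useful lemmas

For $0\le\ell\le T-1$, let $\Omega_\ell$ be the set of nodes whose site $(j,t)$ satisfies $\ell\le j\le J-\ell$ and $\operatorname{lev}(t)\le T-1-\ell$. For $\ell=0$, all positions $j$ are allowed. Every $\Omega_\ell$ contains the good nodes.

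**Lemma 3 (One-way propagation).** Let $0\le\ell\le T-1$. On $\Omega_\ell$, every $f\in\mathcal F_\ell$ depends only on the pair $\big(t,\ \chi(p^\ell(t))\,s\big)$. Moreover, the function $f_0=\chi(t)s\in\mathcal F_0$ satisfies
$$\mathbf Q^\ell f_0=(4/d)^\ell\,\chi(p^\ell(t))\,s\quad\text{on }\Omega_\ell .$$

*Proof.* For $\ell=0$ this is the definition of the colors. Suppose it holds for some $\ell\le T-2$, and let $f\in\mathcal F_\ell$. On $\Omega_\ell$ we can write $f=g(t)+s\,h(t)$, where $h(t)=0$ unless $\chi(p^\ell(t))=1$.

Consider a node of $\Omega_{\ell+1}$ with site $(j,t)$. All its neighbors lie in $\Omega_\ell$, and $1\le j\le J-1$. By (3), the row of $\mathbf O$ at $(j,t)$ has the following entries, and no other nonzero ones:

- $j+1$ at $(j+1,p(t))$, and $-(j-1)$ at $(j-1,p(t))$;
- $j$ at $(j-1,c)$, and $-j$ at $(j+1,c)$, for each child $c$ of $t$.

Since $h$ does not depend on the position, the terms for each child cancel. The rows of $\mathbf C$ sum to $5$, so (4) gives
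$$\mathbf Qf=\tfrac2d\,\big(5J\,(\boldsymbol\Gamma g)(t)+2s\,h(p(t))\big)\quad\text{on }\Omega_{\ell+1}. \tag{5}$$
The right-hand side depends only on $\big(t,\chi(p^{\ell+1}(t))s\big)$. So nodes of $\Omega_{\ell+1}$ that agree in this pair share a cell of $\pi_{\ell+1}$. This proves the first claim for $\ell+1$. The second follows by applying (5) to $f=\mathbf Q^\ell f_0$, for which $g=0$. ∎

**Lemma 4 (Parity).** Suppose that $S_i$ contains no depth with the parity of $L$. Then every $f\in\mathcal F_L$ is constant on each leaf site of tree $i$.

*Proof.* Say that a site $b$ is *split at depth $\ell$* if $h(b)\ne0$ for some $g+sh\in\mathcal F_\ell$. If $b$ is split at depth $\ell+1$, then its two blocks lie in different cells of $\pi_{\ell+1}$. By (4), some site $b'$ with $\mathbf O(b,b')\ne0$ is then split at depth $\ell$. This site lies in the same tree as $b$, and its level differs by exactly one.

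So if a leaf site of tree $i$ is split at depth $L$, then some site of tree $i$ with level $\tau\equiv L\pmod 2$ is split at depth $0$. By the definition of the colors, $\tau\in S_i$. This contradicts the hypothesis. ∎

**Lemma 5 (Timer).** If $L\ge T$ and $L\in S_i$, then $s\mathbf 1_b\in\mathcal F_L$ for every leaf site $b$ of tree $i$. Here $\mathbf 1_b$ is the indicator of the nodes of $b$.

*Proof.* We first show that, for every site $b$ and every $\ell\ge0$,
$$\operatorname{lev}(b)\ge T-\ell\quad\Longrightarrow\quad\mathbf 1_b\in\mathcal F_\ell. \tag{6}$$
Let $z$ be the indicator of the tree vertices of level at least $T$. The space $\mathcal F_0$ contains $\mathbf 1\otimes g$ for every function $g$ of the tree vertex, and $c\otimes z$ for every function $c$ on $\mathbb Z_J$. By (4), $\mathbf Q$ acts on functions of the site as a positive multiple of $\mathbf C\otimes\boldsymbol\Gamma$. Both factors are invertible, and $\mathbf C\mathbf 1=5\cdot\mathbf 1$. Hence $\mathcal F_\ell\supseteq\mathbf Q^\ell\mathcal F_0$ contains $\mathbf 1\otimes e_t$ and $e_j\otimes\boldsymbol\Gamma^\ell z$ for all $t$ and $j$.

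The product of these two functions is $(\boldsymbol\Gamma^\ell z)(t)\,\mathbf 1_{(j,t)}$. If $\operatorname{lev}(t)\ge T-\ell$, then $t$ is within $\ell$ steps of the support of $z$. Since $\boldsymbol\Gamma$ is nonnegative with positive diagonal, $(\boldsymbol\Gamma^\ell z)(t)>0$. This proves (6).

Now let $b=(j,t)$ be a leaf site of tree $i$. Choose $\tau\in\{T,T+1\}$ with $\tau\equiv L\pmod2$. Then $\tau\le L$, and $\tau\in S_i$ by (1). Define a walk by
$$b_\ell=\big(j+\tau-\ell,\ p^{\tau-\ell}(t)\big)\qquad(0\le\ell\le\tau).$$
Extend it by alternating between $b_{\tau-1}$ and $b_\tau=b$, so that $b_L=b$. Each step uses an entry of the first kind in (3), and these entries are nonzero. Also $\operatorname{lev}(b_\ell)\ge T-\ell$ for every $\ell$.

The color of a node of $b_0$ records $t$, $s$ and $j$, so $s\mathbf 1_{b_0}\in\mathcal F_0$. If $s\mathbf 1_{b_\ell}\in\mathcal F_\ell$, then by (4) and (6),
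$$\mathbf 1_{b_{\ell+1}}\cdot\mathbf Q(s\mathbf 1_{b_\ell})=\tfrac2d\,\mathbf O(b_{\ell+1},b_\ell)\;s\mathbf 1_{b_{\ell+1}}\ \in\ \mathcal F_{\ell+1}.$$
Induction along the walk finishes the proof. ∎

### B.3 Main result

Fix $L\ge1$. The lemmas give two facts.

**(a)** If $L\notin S_i$, then every $f\in\mathcal F_L$ is constant on each good site of tree $i$. For $L<T$, this is Lemma 3, since $\chi(p^L(t))=0$ for the leaves $t$ of that tree. For $L\ge T$, it follows from (1) and Lemma 4.

**(b)** There is one $f\in\mathcal F_L$ with $sf>0$ on the good nodes of all trees $i$ for which $L\in S_i$. For $L<T$, take $\mathbf Q^Lf_0$ from Lemma 3. For $L\ge T$, add up the functions from Lemma 5.

By Lemma 1 and (a), every depth-$L$ GCN is correct on exactly half of the good nodes of each tree with $L\notin S_i$. By (b), some depth-$L$ GCN is correct on all good nodes of the other trees. So the best accuracy on the good nodes is exactly
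$$\hat a_L=\frac12+\frac{|\{i:L\in S_i\}|}{2k}=\frac12+\frac{\lfloor k(2a_L-1)\rfloor}{2k}.$$
The other nodes form at most a $4/k$ fraction of the graph. Therefore
$$|\mathrm{acc}(L)-a_L|\le|\mathrm{acc}(L)-\hat a_L|+|\hat a_L-a_L|\le\frac4k+\frac1{2k}\le\varepsilon .\qquad∎$$

*Proof of Corollary 1.* The condition is necessary by Lemma 2. Conversely, suppose $S$ satisfies it. Put $a_L=1$ for $L\in S$ and $a_L=\frac12$ otherwise. This sequence is $T$-admissible for some $T$, and the construction has $S_i=S$ for all $i$. By (a) and (b), two nodes of opposite sign at a good site are separated exactly at the depths in $S$. ∎

## C Proof of Theorem 3

Let $\mu$ be the distribution on the nodes that is proportional to the degree, and let $\mu_*$ be its smallest value. Draw $U\sim\mu$ and then $V\sim\mathbf Q(U,\cdot)$. The pairs $(U,V)$ and $(V,U)$ have the same law.

Write $\pi(U)$ for the cell of $\pi$ that contains $U$. Let $\operatorname{Ent}(\pi)$ be the Shannon entropy of $\pi(U)$, and $\operatorname{Ent}(\pi\mid\pi')$ its conditional entropy given $\pi'(U)$, both in nats. Let $\delta$ be a lower bound on the gap between distinct numbers of the form $\mathbf Q(u,K)$.

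On a $d$-regular graph we have $\mu_*=1/N$ and can take $\delta=1/d$. For maximum degree $d$ we have $\mu_*\ge1/(Nd)$ and can take $\delta=1/d^2$.

### C.1 Useful lemmas

**Lemma 6.** For $\ell\ge1$, let $I_\ell$ be the mutual information $I(\pi_\ell(U);V)$. Then $0\le I_\ell\le\ln N$, and
$$\operatorname{Ent}(\pi_{\ell+2}\mid\pi_\ell)\le\frac{2\ln(e/\mu_*)}{\delta^2}\,(I_{\ell+1}-I_\ell).$$

*Proof.* The first claim holds because $V$ takes at most $N$ values.

Given $V=v$, the law of $\pi_\ell(U)$ is $(\mathbf Q(v,K))_{K\in\pi_\ell}$, which depends only on $\pi_{\ell+1}(v)$. Hence $I_\ell=I(\pi_\ell(U);\pi_{\ell+1}(V))$. By symmetry, $I_{\ell+1}=I(U;\pi_{\ell+1}(V))$. The chain rule gives
$$I_{\ell+1}-I_\ell=I\big(U;\pi_{\ell+1}(V)\mid\pi_\ell(U)\big).$$

Condition on one cell of $\pi_\ell$. Let $\xi=(\mathbf Q(U,K))_{K\in\pi_{\ell+1}}$, and let $\xi'$ be an independent copy under this conditioning. Put $\varphi(x)=x\ln x$. Since $\varphi(x)-x^2/2$ is convex on $[0,1]$, the mutual information on this cell satisfies
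$$\sum_K\big(\mathbb E\varphi(\xi_K)-\varphi(\mathbb E\xi_K)\big)\ge\tfrac12\sum_K\operatorname{Var}\xi_K=\tfrac14\,\mathbb E\|\xi-\xi'\|_2^2\ge\tfrac{\delta^2}2\,\Pr(\xi\ne\xi').$$
The last step uses that two distinct probability vectors differ in at least two coordinates.

The values of $\xi$ correspond one-to-one to the values of $\pi_{\ell+2}(U)$. Let $p_1,p_2,\dots$ be their conditional probabilities, so that each $p_i\ge\mu_*$. From $p\ln(1/p)\le1-p$ we get $\ln(1/p)\le(1-p)\ln(e/p)$. Thus
$$\sum_ip_i\ln\frac1{p_i}\le\ln\frac e{\mu_*}\,\sum_ip_i(1-p_i)=\ln\frac e{\mu_*}\,\Pr(\xi\ne\xi').$$
Combine the last two displays and average over the cells of $\pi_\ell$. ∎

**Lemma 7.** For all depths $L,L'\ge1$,
$$\mathrm{acc}(L)-\mathrm{acc}(L')\le\frac{\operatorname{Ent}(\pi_L\mid\pi_{L'})}{N\mu_*}.$$

*Proof.* Start from an optimal prediction at depth $L$. In each cell of $\pi_{L'}$, find the cell of $\pi_L$ with the largest conditional probability $p^*$, and use its prediction throughout. By Lemma 1, the new prediction is available at depth $L'$. It differs from the old one on a set of $\mu$-measure at most
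$$\mathbb E[1-p^*]\le\mathbb E[-\ln p^*]\le\operatorname{Ent}(\pi_L\mid\pi_{L'}).$$
A set of $\mu$-measure $x$ has at most $x/\mu_*$ nodes. ∎

### C.2 Main result

All sums below have finitely many nonzero terms, by Theorem 1. Summing Lemma 6 gives
$$\sum_{\ell\ge1}\operatorname{Ent}(\pi_{\ell+2}\mid\pi_\ell)\le\frac{2\ln(e/\mu_*)\ln N}{\delta^2}. \tag{7}$$
Next,
$$\operatorname{Ent}(\pi_\ell\mid\pi_{\ell+2})-\operatorname{Ent}(\pi_{\ell+2}\mid\pi_\ell)=\operatorname{Ent}(\pi_\ell)-\operatorname{Ent}(\pi_{\ell+2}).$$
The right-hand side telescopes within each parity. Its total is at most zero, because the final partition of each parity refines the first. So the bound in (7) also holds for $\sum_\ell\operatorname{Ent}(\pi_\ell\mid\pi_{\ell+2})$. Applying Lemma 7 in both directions,
$$\sum_{L\ge1}|\mathrm{acc}(L+2)-\mathrm{acc}(L)|\le\frac{4\ln(e/\mu_*)\ln N}{\delta^2\,N\mu_*}.$$
Substituting the values of $\delta$ and $\mu_*$ gives both claims. ∎

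## D Omitted proofs of the propositions

### D.1 Proof of Proposition 1

Identify the nodes with $\mathbb Z_N$. Let $g(j)$ be the cyclic distance from $j$ to $0$. Let $z(j)=2$ if $3\mid j$, and $z(j)=-1$ otherwise. Take $\mathbf X=[\mathbf 1,\ x]$ with $x=gz$. Give label $1$ exactly to the nodes where $\mathbf Qx>0$. Then $\mathrm{acc}(1)=1$.

On each of the two open arcs between $0$ and $N/2$, the function $g$ has a constant slope $\eta\in\{\pm1\}$. Any three consecutive values of $z$ sum to zero. So on such an arc
$$(\mathbf Qx)(j)=\tfrac\eta3\,\big(z(j+1)-z(j-1)\big),$$
which equals $0,-\eta,\eta$ for $j\equiv0,1,2\pmod3$. Also $(\mathbf Qx)(0)=-\frac23$ and $(\mathbf Qx)(N/2)=\frac23$. Hence exactly $N/3+1$ labels equal $1$, and a constant prediction has accuracy at most $\frac23$.

The cells of $\pi_1$ are the level sets of $\mathbf Qx$. Consider a node at distance at least $2$ from $\{0,N/2\}$. Counting itself, it has one neighbor in each of the level sets $-1,0,1$. So all such nodes share a cell of $\pi_2$. By induction, for $L\ge2$, all nodes at distance at least $L$ from $\{0,N/2\}$ share a cell of $\pi_L$. Fewer than $4L$ nodes lie outside this cell, which gives both remaining claims. ∎

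### D.2 Proof of Proposition 2

Finite $4$-regular simple graphs of arbitrarily large girth exist [21]. Take two disjoint copies of one with girth greater than $2T+1$, and add the self-loops. Choose a root in each copy, and call the roots $o$ and $o'$. Apart from the loops, the ball of radius $T$ around each root is a tree. Let $\Omega_\ell$ be the set of nodes within distance $T-\ell$ of a root.

We construct functions $x_\ell:\Omega_\ell\to\{0,1\}$, for $0\le\ell\le T$, such that
$$\sum_w\mathbf A_{vw}\,x_\ell(w)=2+x_{\ell+1}(v)\qquad(0\le\ell<T,\ v\in\Omega_{\ell+1}). \tag{8}$$
Start with $x_\ell(o)=\mathbf 1\{\ell\in S\}$ and $x_\ell(o')=0$, and work outward. At a root, (8) asks the values of four children to sum to a number in $\{1,2,3\}$. At any other node $v$, with parent $v^-$, it asks the values of three children to sum to
$$2+x_{\ell+1}(v)-x_\ell(v)-x_\ell(v^-)\in\{0,1,2,3\}.$$
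Both requests can always be met.

Extend $x_0$ by zero, and use its one-hot encoding as the feature. We claim that every $f\in\mathcal F_\ell$ has the form $\alpha+\beta x_\ell$ on $\Omega_\ell$. This is clear for $\ell=0$. If $f$ has this form, then (8) gives
$$\mathbf Qf=\alpha+\tfrac\beta5\,(2+x_{\ell+1})\quad\text{on }\Omega_{\ell+1}.$$
So nodes of $\Omega_{\ell+1}$ with the same value of $x_{\ell+1}$ share a cell of $\pi_{\ell+1}$, and the claim follows for $\ell+1$.

The same computation shows that $\mathbf Q^Lx_0\in\mathcal F_L$ has $\beta=5^{-L}\ne0$. Hence, for $1\le L\le T$, the roots are separated at depth $L$ exactly when $x_L(o)\ne x_L(o')$, that is, exactly when $L\in S$. ∎
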